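# Sharp Complexity Exponents for a Boosted Proximal Point Method in Smooth Multiobjective DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruz Neto, Lopes, Serra, Souza and Soubeyran showed that the cluster points of their boosted proximal point method for multiobjective difference of convex (DC) problems are Pareto critical. We make this theorem quantitative. Consider $m$ objectives on $\mathbb R^n$, $n\ge2$, with smoothness $r\ge2$ and DC components whose gradients are locally Lipschitz. For any monotone boosting rule, the number of iterates in a compact set that are not $\varepsilon$-critical is $O(\varepsilon^{-p})$ for every $p>p_0:=1+\min\{1,\frac{n-1}{r-1}\}$. If $r\ge\max\{3,n-1\}$, the proximal step increases none of the convex models, and the boosting step is doubled until the Armijo test fails, then $p_0$ can be replaced by $p_1:=1+\frac{n-1}{r}$. The exponent $p_0$ is optimal for every rule with bounded boosting steps, and $p_1$ is optimal for the doubling scheme when $m\ge2$. The objectives need not be convex or satisfy a Łojasiewicz inequality.

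**Keywords:** Multiobjective programming, proximal point method, DC function, iteration complexity, quantitative Sard theorem.

**2020 Mathematics Subject Classification:** 65K05, 90C26, 90C29, 90C60, 14P10.

## 1. Introduction

In multiobjective optimization one seeks to decrease all components of a map $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ at once. We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=G-H,\tag{1}$$

where the components of $G$ and $H$ are convex and continuously differentiable.

Fliege and Svaiter [10] extended steepest descent to several objectives, and Bonnel, Iusem and Svaiter [5] did the same for the proximal point method. Proximal methods for (1) were studied by Ji et al. [14] and Bento et al. [4]. Tuyen, Dao and Nghi [18] proved stationarity of cluster points for a wider nonsmooth class.

For scalar DC problems, Aragón Artacho et al. [2, 3] proposed to follow each step by a line search in the same direction, called a boost. Cruz Neto et al. [9] brought this idea to (1). Their main result [9, Theorem 4.2] is that every cluster point of the iterates $x^k$ is Pareto critical. If $\omega$ denotes the usual criticality measure (see Section 2), this says exactly that

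$$N_S(\varepsilon):=\#\{k:\ x^k\in S,\ \omega(x^k)>\varepsilon\}$$

is finite for every compact set $S$ and every $\varepsilon>0$. For $H=0$ they also give a bound of order $\varepsilon^{-2}$ on the number of iterations needed to obtain a proximal step of length at most $\varepsilon$ [9, Theorem 5.4].

The order $\varepsilon^{-2}$ is the standard one for nonconvex multiobjective descent [11]. Without further assumptions it is optimal for steepest descent [8] and for the DC algorithm [12]. Better orders are known under a Łojasiewicz inequality in the scalar case [2, 3]. They are also known for other algorithms, which use higher derivatives [7], specially designed scalar stepsizes [13], or searches in low dimension [6]. The closest work on the effect of boosting is that of Abbaszadehpeivasti, de Klerk and Taylor [1], who improve the worst-case bound for certain scalar decompositions. To our knowledge, boosting has not been shown to lower the worst-case exponent.

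The aim of this paper is to determine that exponent for the method of [9] when the dimension $n\geq 2$ is fixed, $F$ has smoothness $r\ge2$, and the Jacobian of $G$ is locally Lipschitz. Put

$$p_0=1+\min\Big\{1,\frac{n-1}{r-1}\Big\},\qquad p_1=1+\frac{n-1}{r}.$$

We prove the following.

* Every run satisfies $N_S(\varepsilon)=O(\varepsilon^{-p_0})$ up to a power of a logarithm (Theorems 4.1 and 5.1). For $C^\infty$ objectives this gives $O(\varepsilon^{-p})$ for every $p>1$.
* If $r\ge\max\{3,n-1\}$, every *expansive* run satisfies $N_S(\varepsilon)=O(\varepsilon^{-p})$ for every $p>p_1$ (Theorem 5.2). In such a run no convex model increases, and the boost is enlarged until the Armijo test of [9] fails.
* The exponent $p_0$ is optimal for every rule with bounded boosting steps. The exponent $p_1$ is optimal for expansive runs when $m\ge2$ (Theorems 6.3 and 6.4).

Hence an unrestricted boost strictly lowers the worst-case exponent whenever $r\ge3$ and $r>n-1$. The method does not need to know $r$. Our constants depend on the dimension, and we do not claim convergence of the whole sequence.

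Approximation by Taylor polynomials on small cubes comes from Yomdin's quantitative Sard theorem [20, 21], from which the case $m=1$ of Theorem 5.1 follows quickly. Quasi-convex decompositions were used for Sard-type theorems by Kurdyka, Orro and Simon [16]. Our examples adapt the self-similar construction of Whitney [19]. The new ingredients are a Sard estimate for nearly critical points with comparable values, and a count of the places where a line search can be stopped by curvature.

Section 2 collects notation and auxiliary results, and Section 3 states the method. Section 4 contains the basic estimates. Section 5 proves the complexity bounds, and Section 6 proves their sharpness.

## 2. Multiobjective optimization and auxiliary results

We write $u\preceq v$ and $u\prec v$ for componentwise weak and strict inequalities, and $e=(1,\dots,1)$. The vectors $e_i$ are the coordinate vectors, and $JF$ is the Jacobian of $F$. A point of a set is *weakly Pareto* for a map if no point of the set has a value that is smaller in the sense of $\prec$. Define

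$$\omega(x)=\min\{\|JF(x)^\top w\|:\ w\succeq0,\ \|w\|_1=1\}.$$

This function is continuous, and $x$ is *Pareto critical* if and only if $\omega(x)=0$. If $\omega(x)>0$ and $w$ attains the minimum, the unit vector $v(x)=-JF(x)^\top w/\omega(x)$ satisfies

$$JF(x)v(x)\preceq-\omega(x)e;\tag{2}$$

see [10].

**Theorem 2.1.** *For each $N$ there is $M_0\ge1$ with the following property. Every semialgebraic set $A\subset\mathbb R^N\times\mathbb R^{N'}$ is a finite union of sets $A^j$ such that, for every $t\in\mathbb R^{N'}$, any two points $u,u'$ of the fiber $A^j_t$ are joined in $A^j_t$ by a rectifiable arc of length at most $M_0\|u-u'\|$.*

*Proof.* See [15], and [16, 17] for the version with parameters. □

The next three lemmas are standard in nature, and we include their proofs. Dyadic cubes are half-open, and $5q$ denotes the concentric dilate of a cube $q$.

**Lemma 2.2.** *Divide a cube $Q\subset\mathbb R^n$ of side $s$ into $\Lambda^n$ equal cubes. If $P$ is a real polynomial of degree at most $D$, then at most $C_*\Lambda^{n-1}$ of these cubes $q$ satisfy*

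$$\inf_q|P|<\frac s\Lambda\,\sup_{5q}\|\nabla P\|,\tag{3}$$

*where $C_*$ depends only on $n$ and $D$.*

*Proof.* Put $s'=s/\Lambda$, let $q$ satisfy (3), and let $\gamma>0$ be the supremum in (3). Then $|P|\le(1+5\sqrt n)s'\gamma$ on $5q$. Equivalence of norms on polynomials gives $\|\nabla^2P\|\le C\gamma/s'$ on $5q$. Hence $\|\nabla P\|\ge\gamma/2$ on a subset of $5q$ of volume at least $c(s')^n$. At each point of this subset, some $j$ satisfies

$$\partial_jP\ne0,\qquad |P|\le C_1s'|\partial_jP|.$$

On a line parallel to $e_j$, the identity $P'/P=\sum_\zeta(t-\zeta)^{-1}$ places such points within $DC_1s'$ of one of at most $D$ complex roots $\zeta$. By Fubini's theorem, all such points of $5Q$ occupy a volume at most $Cs's^{n-1}$. The cubes $5q$ have bounded overlap, and the result follows. □

**Lemma 2.3.** *Let $\Lambda\ge2$ and $s_0\le s_2\le1$ be powers of $2$, and let $0<s_1\le s_2$ and $\eta>0$. Let $E$ lie in a dyadic cube of side $s_2$. Suppose that every dyadic cube of side $s\in[\Lambda s_0,s_1]$ has at most $\Lambda^{n-1+\eta}$ dyadic subcubes of side $s/\Lambda$ that meet $E$. Then the number of dyadic cubes of side $s_0$ that meet $E$ is at most*

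$$\Lambda s_0^{-\eta}(s_2/s_0)^n\min\{1,s_0/s_1\}.$$

*Proof.* The case $s_1<s_0$ is trivial. Otherwise take the largest $j$ with $\Lambda^js_0\le s_1$. Start from all cubes of side $\Lambda^js_0$ and subdivide $j$ times. This gives the bound $(s_2/s_0)^n\Lambda^{-j}\Lambda^{j\eta}$, where $\Lambda^{-j}\le\Lambda s_0/s_1$ and $\Lambda^j\le1/s_0$. □

**Lemma 2.4.** *Let $u_1\ge\dots\ge u_N$ and $u_1-u_N\le U$, with $U>0$. At least $N/2$ indices $j$ satisfy $|u_j-u_{j'}|\le8U|j-j'|/N$ for all $j'$.*

*Proof.* Each exceptional index is an endpoint of an interval $I$ with integer endpoints over which $u$ drops by more than $8U|I|/N$. Choose a subfamily with the same union that covers each point at most twice. Its total length is at most $N/4$, and each $I$ contains at most $2|I|$ integers. □

## 3. Proximal point method

Fix $0<a\le\lambda_k\le b$ and $\beta\in(0,1)$. Given $x^k$, put $\Omega_k=\{x:F(x)\preceq F(x^k)\}$ and

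$$\Phi^k(x)=G(x)-H(x^k)-JH(x^k)(x-x^k)+\frac{\lambda_k}2\|x-x^k\|^2e.$$

Up to a constant vector, this is the model used in [9]. It has the same value and Jacobian as $F$ at $x^k$. Convexity of $H$ gives

$$F(x)+\frac{\lambda_k}2\|x-x^k\|^2e\preceq\Phi^k(x).\tag{4}$$

**Algorithm 1**

1. Choose $x^0\in\mathbb R^n$ and set $k=0$.
2. Stop if $\omega(x^k)=0$.
3. Choose a weakly Pareto point $y^k$ of $\Phi^k$ on $\Omega_k$, and put $d^k=y^k-x^k$.
4. Choose $t_k\ge0$ with $F(y^k+t_kd^k)\preceq F(y^k)$.
5. Put $x^{k+1}=y^k+t_kd^k$, increase $k$ by one, and go to Step 2.

**Remark 3.1.** In [9] the step $t=t_k$ must be positive and satisfy

$$F(y^k+td^k)\preceq F(y^k)+\beta t\,JF(x^k)d^k.\tag{5}$$

Step 4 keeps only the monotonicity on which the proof of [9, Theorem 4.2] relies. It is necessary to allow $t_k=0$. For example, take $H=0$, $\lambda_0=1$, $x^0=0$ and

$$F_1(x)=\tfrac12\|x-(2,0)\|^2,\qquad F_2(x)=\tfrac12\|x-(\tfrac12,1)\|^2.$$

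The noncritical point $y^0=(1,0)$ minimizes $\Phi^0_1$ and belongs to $\Omega_0$. However, $F_2(y^0+td^0)>F_2(y^0)$ for all $t>0$, and (5) fails for all $t>0$.

**Definition 3.2.** A run is *expansive* if, at every iteration,

$$\Phi^k(y^k)\preceq F(x^k),\tag{6}$$

and (5) holds for $t=t_k$ but fails for $t=\max\{1,2t_k\}$.

By (4) and convexity of $G$, condition (6) implies

$$JF(x^k)d^k\preceq-\frac a2\|d^k\|^2e,\qquad F(y^k)\preceq F(x^k)-\frac a2\|d^k\|^2e.\tag{7}$$

In particular, (5) then implies the inequality of Step 4.

**Proposition 3.3.** *Algorithm 1 is well defined. If some $F_i$ is bounded below, there is an expansive run from every starting point.*

*Proof.* Let $y^k$ minimize the strongly convex function $\max_i\{\Phi_i^k-F_i(x^k)\}$. It satisfies (6), belongs to $\Omega_k$ by (4), and is weakly Pareto. By (2), $d^k\ne0$. The choice $t_k=0$ is always admissible.

For an expansive run, test (5) at $t=1,2,4,\dots$ until it first fails. This happens by (7) and the lower bound on $F_i$. Take the last accepted value, or $0$ if there is none. □

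## 4. Convergence analysis

Fix a compact set $S$ and write $\omega_k=\omega(x^k)$. In this section and the next, $0<\varepsilon\le1/2$. The positive constants $c,C$ may depend on $S,G,H,n,m,r,a,b,\beta$, but not on $\varepsilon$ or on the run.

We first recover [9, Theorem 4.2] and the standard complexity bound.

**Theorem 4.1.** *For every run, $N_S(\varepsilon)<\infty$. If $JG$ is locally Lipschitz, then $N_S(\varepsilon)\le C\varepsilon^{-2}$.*

*Proof.* Let $x^k\in S$ and $\omega_k>\varepsilon$. By (2) and uniform continuity of $JG$ near $S$, there is $\tau>0$, independent of $k$, such that $z=x^k+\tau v(x^k)$ satisfies $\Phi^k(z)\preceq F(x^k)-\frac12\tau\varepsilon e$. In the Lipschitz case we can take $\tau=c\varepsilon$.

By (4), $z\in\Omega_k$. Hence $F_i(y^k)\le\Phi_i^k(y^k)\le\Phi_i^k(z)$ for some $i$, and $\sum_iF_i$ drops by at least $\tau\varepsilon/2$ at this iteration. This sum never increases along the run and is bounded on $S$. □

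For a real number $r\ge2$, put $D=\lceil r\rceil-1$. A map is of class $\mathcal C^r$ if its derivatives of order $D$ exist and are locally Hölder with exponent $r-D\in(0,1]$. From now on we assume

**(A$_r$)** $\ n\ge2$, $F$ is of class $\mathcal C^r$, and $JG$ is locally Lipschitz.

There is then a constant $K$ with two properties. First, $\|\nabla F_i\|\le K$ on $S$. Second, for each dyadic cube $Q$ of side $s\le1$ that meets $S$, the Taylor polynomial $P$ of $F$ of degree $D$ at the center of $Q$ satisfies

$$\|\nabla^j(F_i-P_i)\|\le Ks^{r-j}\quad\text{on }5Q,\qquad 0\le j\le\min\{2,D\}.\tag{8}$$

**Proposition 4.2.** *If $x^k\in S$ and $\omega_k>\varepsilon$, there is $W\succeq0$ with at most $n$ nonzero entries such that*

$$\|JF(x^k)^\top W\|=1,\qquad\|W\|_1\le1/\varepsilon,\qquad\langle W,F(x^k)-F(x^{k+1})\rangle\ge c\varepsilon.$$

*Proof.* Write $x=x^k$ and $\Delta=F(x)-F(y^k)\succeq0$. There is a constant $L\ge1$ such that

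$$\Phi^k(x+h)\preceq F(x)+JF(x)h+L\|h\|^2e\qquad(\|h\|\le1).$$

Let $h$ be the point of least norm in the polyhedron $\{h:JF(x)h\preceq-\Delta\}$, which is nonempty by (2). Put $\tau=\varepsilon/(8L)$. If $\|h\|\le\tau$, then $z=x+h+\tau v(x)$ satisfies

$$F(z)\preceq\Phi^k(z)\preceq F(y^k)-(\tau\varepsilon-4L\tau^2)e\prec F(y^k)\preceq\Phi^k(y^k).$$

Thus $z\in\Omega_k$, and this contradicts Step 3. Therefore $\|h\|>\tau$.

The optimality conditions for $h$ give $h=-\|h\|JF(x)^\top W$, with $W\succeq0$ supported on the active constraints. By Carathéodory's theorem for cones, $n$ nonzero entries suffice. Then $\|JF(x)^\top W\|=1$ and $\langle W,\Delta\rangle=\|h\|>\tau$. Finally, $\omega_k\|W\|_1\le1$ and $F(x^{k+1})\preceq F(y^k)$. □

**Proposition 4.3.** *In an expansive run, let $x^k\in S$ be noncritical and put $\ell_k=\|x^{k+1}-x^k\|$. Then:*

(a) $\ell_k\ge\|d^k\|\ge c\omega_k$;

(b) $F(x^{k+1})\preceq F(x^k)-c\omega_k\ell_ke$;

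(c) *there are $i$ and $z$ with $\|z-x^k\|\le2\ell_k$ and $\|\nabla F_i(z)-\nabla F_i(x^k)\|\ge c\omega_k$.*

*Proof.* (a) Since $\omega_k\le K$, we may assume $\|d^k\|\le1$. Then $J\Phi^k(y^k)v(x^k)\preceq(C\|d^k\|-\omega_k)e$. If the right side were negative, a short step from $y^k$ would strictly decrease every model. By (4) and (6) it would stay in $\Omega_k$, contrary to Step 3.

(b) By (5) and (7), each objective drops by at least $\frac a2(1+\beta t_k)\|d^k\|^2\ge\frac{a\beta}2\ell_k\|d^k\|$. Now use (a).

(c) Some component $i$ violates (5) at $t=\max\{1,2t_k\}$. The mean value theorem gives $z\in[y^k,y^k+td^k]$ with $\langle\nabla F_i(z),d^k\rangle>\beta\langle\nabla F_i(x^k),d^k\rangle$. By (7),

$$\|\nabla F_i(z)-\nabla F_i(x^k)\|\ge\tfrac12(1-\beta)a\|d^k\|.$$

Now use (a) and $1+t\le2(1+t_k)$. □

The next result is our Sard estimate. Nearly Pareto critical values can spread along a hypersurface, so they need not be close to each other. We show that, after a finite subdivision, *comparable* ones are close. Let $M_0$ be given by Theorem 2.1 for $N=n+m$, and put $\delta_0=1/(2(1+\sqrt m)M_0)$. For $V\succeq0$ and $\gamma>0$, define

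$$Z(V,\gamma)=\{x\in S:\ \|JF(x)^\top w\|\le\gamma\text{ for some }w\text{ with }(1-\delta_0)V\preceq w\preceq V\}.$$

**Proposition 4.4.** *There is $B_0=B_0(n,m,r)$ with the following property. For every dyadic cube $Q$ of side $s\le1$, the set $Z(V,\gamma)\cap Q$ is a union of at most $B_0$ pieces such that*

$$\langle V,F(x)-F(x')\rangle\le C(\gamma s+\|V\|_\infty s^r)$$

*whenever $x,x'$ lie in the same piece and $F(x')\preceq F(x)$. The constant $C$ is independent of $V$, $\gamma$ and $Q$.*

*Proof.* Take $P$ from (8), and put $R=\|V\|_\infty$ and $\gamma'=\gamma+mKRs^{r-1}$. Our set is contained in

$$Z'=\{x\in Q:\ \|JP(x)^\top w\|\le\gamma'\text{ for some }w\text{ with }(1-\delta_0)V\preceq w\preceq V\}.$$

Embed $Z'$ in $\mathbb R^{n+m}$ by $x\mapsto(X,Y)$, where $X=\gamma'x/\delta_0$ and $Y_i=V_iP_i(x)$. By the Tarski–Seidenberg theorem, the image is a fiber of one semialgebraic family. Its parameters are $V$, $\gamma'$, $Q$ and the coefficients of $P$. Theorem 2.1 therefore splits the image into at most $B_0$ pieces, which we pull back to $Q$.

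Consider an arc in the image, parametrized by length. At almost every time, choose $w$ as in the definition of $Z'$. Then

$$\Big|\sum_i\dot Y_i\Big|\le|\langle JP(x)^\top w,\dot x\rangle|+\delta_0\|\dot Y\|_1\le\delta_0(\|\dot X\|+\|\dot Y\|_1)\le\frac1{2M_0}.$$

So two points of one piece satisfy

$$\sum_i(Y_i-Y_i')\le\tfrac12\big(\|X-X'\|+\|Y-Y'\|_1\big).$$

If $F(x')\preceq F(x)$, then (8) gives $Y_i-Y_i'\ge-2KRs^r$ for every $i$. Hence

$$\|Y-Y'\|_1\le\sum_i(Y_i-Y_i')+4mKRs^r.$$

The last two inequalities yield $\sum_i(Y_i-Y_i')\le\sqrt n\,\gamma's/\delta_0+4mKRs^r$. One more use of (8) completes the proof. □

## 5. Iteration-complexity analysis

The first bound holds for every choice of $y^k$ and $t_k$ in Algorithm 1.

**Theorem 5.1.** *Under* (A$_r$), *every run satisfies*

$$N_S(\varepsilon)\le C\,\varepsilon^{-1-\frac{n-1}{r-1}}\big(\log(1/\varepsilon)\big)^{\min\{m,n\}-1}.$$

*Proof.* For each index $k$ counted by $N_S(\varepsilon)$, take $W$ from Proposition 4.2. Raise to $1$ those nonzero entries that are smaller than $1$. Then round each nonzero entry up to the next number of the form $(1-\delta_0)^{-j}$, $j\ge0$. The resulting vector $V$, called the *type* of $k$, satisfies

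$$x^k\in Z(V,1+nK),\qquad 1\le\|V\|_\infty\le2/\varepsilon,\qquad\langle V,F(x^k)-F(x^{k+1})\rangle\ge c\varepsilon.$$

Fix a type, put $R=\|V\|_\infty$, and take a power $s$ of $2$ with $s\le R^{-1/(r-1)}<2s$. Since $r\ge2$, we have $s\ge\varepsilon/4$. Cover $S$ by $Cs^{-n}$ dyadic cubes of side $s$ and apply Proposition 4.4 to each.

The values of $F$ at any two iterates are comparable. Hence $\langle V,F\rangle$ drops by at most $Cs$ between any two visits to one piece. It never increases along the run, so the piece contains at most $1+Cs/\varepsilon\le C's/\varepsilon$ iterates of type $V$. The number of indices of this type is thus at most

$$Cs^{1-n}/\varepsilon\le C'R^{(n-1)/(r-1)}/\varepsilon.$$

At most $C(j+1)^{\min\{m,n\}-1}$ types have $R=(1-\delta_0)^{-j}$. Since $n\ge2$, the preceding bound grows geometrically in $j$. Summing over $R\le2/\varepsilon$ proves the theorem. □

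We now prove our main result. In an expansive run a step can be short only where some objective is curved. The proof shows that such steps are confined to thin sets.

**Theorem 5.2.** *Assume* (A$_r$) *with $r\ge\max\{3,n-1\}$. For every $p>1+\frac{n-1}r$ there is $C_p$ such that every expansive run satisfies*

$$N_S(\varepsilon)\le C_p\,\varepsilon^{-p}.$$

*If $m=1$, this holds for every $p>1+\frac{n-2}{r-1}$.*

*Proof.* Put $\alpha=(n-1)/r\le1$ and fix $\eta>0$. Choose a power $\Lambda\ge2$ of $2$ with $\max\{n,B_0\}C_*\le\Lambda^\eta$. Constants may now depend on $\eta$. For $t>0$, let $[t]$ be the largest power of $2$ not exceeding $\min\{t,1\}$.

By Theorem 4.1 and dyadic summation, it suffices to count the indices with $x^k\in S$ and $\varepsilon<\omega_k\le2\varepsilon$, where $\varepsilon$ is a power of $2$. Put $\rho=[\varepsilon^{1/(r-1)}]\ge\varepsilon$.

*Step 1: classes of indices.* Attach the following data to each such $k$.

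* A vector $V$. Take weights attaining $\omega_k$, raise each to at least $\varepsilon$, and round each up to a power of $1-\delta_0$. Then $\|V\|_\infty\le1\le\|V\|_1$ and $x^k\in Z(V,(2+mK)\varepsilon)$.
* The number $\ell=[\min\{\ell_k,\rho\}]$, which is at least $c\varepsilon$.
* An index $i$ given by Proposition 4.3(c).
* The power $g$ of $2$ with $g<\|\nabla F_i(x^k)\|\le2g$. It satisfies $\varepsilon\le g\le K$.

There are $O(\log^{m+2}(1/\varepsilon))$ possible data. Fix them, and let $\mathcal K$ be the corresponding set of indices.

At each $k\in\mathcal K$, the function $\langle V,F\rangle$ drops by at least $c\varepsilon\ell$. For $s\ge\rho$ we have $\varepsilon\ell\le\varepsilon s\le Cs^r$. Proposition 4.4 therefore gives:

(∗) *If $Q$ is a dyadic cube of side $s\in[\rho,1]$, the indices $k\in\mathcal K$ with $x^k\in Q$ are covered by $B_0$ intervals of integers, each containing at most $Cs^r/(\varepsilon\ell)$ elements of $\mathcal K$.*

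The last count includes the elements of $\mathcal K$ whose iterates lie outside $Q$.

In particular, a cube of side $\rho$ carries at most $C\rho/\ell$ indices of $\mathcal K$. If $\ell=\rho$, then $\#\mathcal K\le C\rho^{-n}$. This suffices, because the assumptions on $r$ give

$$\frac n{r-1}\le1+\frac{n-2}{r-1}\le1+\alpha.$$

From now on let $\ell<\rho$, so that $\ell_k<2\ell\le\rho$ on $\mathcal K$. Define

$$\sigma=[g^{1/(r-1)}],\qquad\tau=(\varepsilon/\ell)^{1/(r-2)}.$$

Then $\rho\le\sigma$, $\ \sigma^{r-1}\le g\le C\sigma^{r-1}$ and $\tau\le C$.

*Step 2: the number of occupied cubes of side $\sigma$.* Let $Q$ be a dyadic cube of side $s\in[\Lambda\sigma,c_1\tau]$, where $c_1$ is a small constant. Let $q$ be a subcube of side $s/\Lambda$ containing some $x^k$ with $k\in\mathcal K$, and take $P$ from (8).

The point $z$ of Proposition 4.3(c) lies within $4\ell\le2\rho$ of $x^k$, hence in $5q$. For small $c_1$,

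$$\|\nabla P_i(z)-\nabla P_i(x^k)\|\ge c\varepsilon-4K\ell s^{r-2}\ge c\varepsilon/2.$$

Thus $\sup_{5q}\|\nabla\partial_jP_i\|\ge c'\varepsilon/\ell=c'\tau^{r-2}$ for some $j$. On the other hand,

$$|\partial_jP_i(x^k)|\le2g+Ks^{r-1}\le Cs^{r-1}\le Cc_1^{r-2}s\,\tau^{r-2}.$$

For small $c_1$, the cube $q$ therefore satisfies (3) for one of the $n$ polynomials $\partial_jP_i$. Apply Lemmas 2.2 and 2.3 in each unit dyadic cube meeting $S$. The iterates of $\mathcal K$ occupy at most

$$C\varepsilon^{-\eta}\sigma^{-n}\min\{1,\sigma/\tau\}\tag{9}$$

dyadic cubes of side $\sigma$.

If $m=1$, then $g=\varepsilon$ and $\sigma=\rho$. Multiplying (9) by $C\rho/\ell$ gives $\#\mathcal K\le C\varepsilon^{-1-\eta}\rho^{2-n}\tau^{r-3}$. Since $r\ge3$ and $\tau\le C$, this proves the assertion for $m=1$.

*Step 3: the number of indices in one cube of side $\sigma$.* Fix such a cube, and apply Proposition 4.4 to it with the weight vector $e_i$ and $\gamma=2g$. The indices of $\mathcal K$ carried by the cube split into at most $B_0$ sets. On each set, $F_i(x^k)$ varies by at most $Cg\sigma$.

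Let $k_1<\dots<k_N$ be one nonempty such set. Put $u_j=F_i(x^{k_j})$, and define $h$ by

$$h^{r-1}=\varepsilon\ell N/\sigma.\tag{10}$$

By (∗) with $s=\sigma$, we have $h\le C\sigma$. By Lemma 2.4, at least $N/2$ indices $j$, which we call *good*, satisfy

$$|u_j-u_{j'}|\le Cg\sigma|j-j'|/N\qquad\text{for all }j'.$$

Let $Q$ be a dyadic subcube of side $s\in[\Lambda\rho,c_2h]$, where $c_2$ is a small constant. By (∗), the good indices carried by $Q$ form at most $B_0$ groups, in each of which $|j-j'|\le Cs^r/(\varepsilon\ell)$. So within a group, all values $u_j$ lie within $Cgs(s/h)^{r-1}$ of one number $\bar u$.

Take $P$ from (8) for $Q$, and note that $s^{r-1}\le Cg(s/h)^{r-1}$. At the iterates of the group we obtain

$$|P_i-\bar u|\le Cgs(s/h)^{r-1},\qquad\|\nabla P_i\|\ge g-Cg(s/h)^{r-1}.$$

For small $c_2$, each subcube of side $s/\Lambda$ containing such an iterate satisfies (3) for $P_i-\bar u$. By Lemmas 2.2 and 2.3, the good iterates occupy at most $C\varepsilon^{-\eta}(\sigma/\rho)^n\rho/h$ cubes of side $\rho$. Consequently

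$$N\le C\varepsilon^{-\eta}\,\frac\rho\ell\Big(\frac\sigma\rho\Big)^n\frac\rho h.$$

By (10) and $\varepsilon\le C\rho^{r-1}$, this gives $h^r\le C\varepsilon^{-\eta}\rho^r(\sigma/\rho)^{n-1}$. Substitute this back into (10) and use $\alpha(r-1)=n-1-\alpha$. We get

$$N\le C\varepsilon^{-\eta}\,\frac\sigma\ell\Big(\frac\sigma\rho\Big)^{n-1-\alpha}\le C'\varepsilon^{-\alpha-\eta}\,\frac{\sigma^{n-\alpha}}\ell.\tag{11}$$

*Step 4: conclusion.* Multiply (9) and (11). Since $\min\{1,\sigma/\tau\}\le(\sigma/\tau)^\alpha$ and $1/\ell=\tau^{r-2}/\varepsilon$,

$$\#\mathcal K\le C\varepsilon^{-1-\alpha-2\eta}\,\tau^{r-2-\alpha}\le C'\varepsilon^{-1-\alpha-2\eta}.$$

The last step uses $r\ge3$, $\alpha\le1$ and $\tau\le C$. Summing over the classes proves the theorem, since $\eta$ is arbitrary. □

**Corollary 5.3.** *Assume* (A$_r$), *and let the run be infinite and bounded. For every $p>p_0$,*

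$$\sum_k\omega_k^p<\infty,\qquad\min_{k\le N}\omega_k=O(N^{-1/p}).$$

*If the run is expansive and $r\ge\max\{3,n-1\}$, this holds for every $p>p_1$. Whenever* (6) *holds at every iteration, the same conclusions hold with $\|d^k\|$ in place of $\omega_k$.*

*Proof.* Take $S$ containing the run, and sum the bounds of Theorems 4.1, 5.1 and 5.2 over dyadic $\varepsilon$. Under (6), the first inequality of (7) gives $\|d^k\|\le2\omega_k/a$. □

For comparison, [9, Theorem 5.4] gives $\min_{k\le N}\|d^k\|=O(N^{-1/2})$ when $H=0$.

## 6. Sharpness of the exponents

Let $k(\varepsilon)$ be the first index with $\omega_k\le\varepsilon$. For a run contained in $S$ we have $k(\varepsilon)\le N_S(\varepsilon)$, so it suffices to bound $k(\varepsilon)$ from below. The auxiliary letters of Section 5 are reused with new meanings, and $B(z,\varrho)$ denotes a closed ball.

### 6.1. A self-similar valley

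We work in $\mathbb R^{n'}$, $n'\ge2$, with sequences that satisfy

$$\|\xi^{k+1}-\xi^k+\tau_k\nabla f(\xi^k)\|\le C_0\tau_k^2\|\nabla f(\xi^k)\|^2,\qquad\inf_k\tau_k>0.\tag{12}$$

Fix $1<\nu<\min\{n',\kappa\}$. For small $\theta>0$, put $M=\lceil\theta^{-\nu}\rceil$ and $\sigma=\theta^{\kappa-1}$. Then $4M\theta\sigma<1$, and $B(0,1/2)$ contains $M$ disjoint balls $B(z_j,2\theta)$. Write $B_j=B(z_j,\theta)$ and $B_\emptyset=B(0,1)$.

Given $\delta\in(0,1/4)$, the *entrance* and the *exit* of $B(z,\varrho)$ are the balls $B(z\mp\frac32\varrho e_1,\delta\varrho)$. We call both *gates*. The *core* of a gate is the concentric ball of half the radius. There are $M+1$ *legs*:

* from the entrance of $B_\emptyset$ to the entrance of $B_1$;
* from the exit of $B_j$ to the entrance of $B_{j+1}$, for $j<M$;
* from the exit of $B_M$ to the exit of $B_\emptyset$.

**Lemma 6.1.** *There are $\delta,c>0$ and $\varphi\in C^\infty(\mathbb R^{n'})$ with the following properties.*

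(a) *$\varphi(\xi)=-\xi_1$ outside $B_\emptyset$, and $\nabla\varphi=-\sigma e_1$ on each $B(z_j,2\theta)$.*

(b) *For each $C_0$ there is $\tau_*>0$ such that a sequence satisfying* (12) *with $f=\varphi$ and $\tau_k\le\tau_*$, started in the first gate of a leg, reaches the core of its second gate. Until then it stays in $B(0,2)\setminus\bigcup_jB_j$, at points where $\|\nabla\varphi\|\ge c$.*

*Proof.* Choose a smooth embedded unit-speed curve $\Gamma$ that coincides with the first coordinate axis outside $B(0,3/4)$. We require that it meet slight enlargements of the balls $B(z_j,2\theta)$, in order, exactly along their diameters in the direction $e_1$. To obtain it, apply to the axis a diffeomorphism supported in $B(0,3/4)$ that maps $M$ small balls centered on the axis homothetically onto the enlarged balls. Such a diffeomorphism exists because $n'\ge2$.

Near $\Gamma$, let $s$ be the parameter of the nearest point of $\Gamma$ and $\varrho$ the distance to it. Put

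$$\varphi=-g(s)+\tfrac12A(s)\varrho^2,$$

with smooth functions satisfying $g'>0$ and $A\ge0$. Near the diameters, take $g'=\sigma$ and $A=0$. Near the part of $\Gamma$ outside the open unit ball, take $g=\Gamma_1$ and $A=0$. This is possible because $g$ must increase by $2$ inside the unit ball, while the diameters account for only $4M\theta\sigma<1$. On each of the $M+1$ remaining arcs, choose $A$ with $\int A/g'\,ds\ge2\log(4/\theta)$.

On a thin tube around $\Gamma$ these prescriptions are compatible with (a). A partition of unity gives a global function $\varphi$.

Since $\nabla s\perp\nabla(\varrho^2)$, the flow of $-\nabla\varphi$ in the tube satisfies

$$\dot\varrho=-A\varrho,\qquad\dot s=(g'-\tfrac12A'\varrho^2)\|\nabla s\|^2.$$

For small $\delta$ we have $g'/2\le\dot s\le2g'$ when $\varrho\le2\delta$. A flow line starting in the first gate of a leg therefore passes within $\theta\delta/4$ of the center of the second gate, after a bounded time. Until then it stays at a positive distance from the balls $B_j$, from the boundary of $B(0,2)$ and from the zeros of $\nabla\varphi$.

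The standard error estimate for Euler's method shows that (12) follows the flow within $O(\tau_*)$ on bounded time intervals. This proves (b). □

For a word $I$ in the letters $1,\dots,M$, put $z_\emptyset=0$, $z_{Ij}=z_I+\theta^{|I|}z_j$ and $B_I=B(z_I,\theta^{|I|})$. Let $u(\xi)=\varphi(\xi)+\xi_1$. For a nonempty set $\mathcal T$ of words that is closed under taking prefixes, define

$$f_{\mathcal T}(\xi)=-\xi_1+\sum_{I\in\mathcal T}(\sigma\theta)^{|I|}u\Big(\frac{\xi-z_I}{\theta^{|I|}}\Big).\tag{13}$$

The terms with $|I|=j$ have disjoint supports. Their sum has $C^1$ norm at most $C\sigma^j$ and $\mathcal C^r$ norm at most $C\theta^{(\kappa-r)j}$.

**Lemma 6.2.** *Decrease $\tau_*$ if necessary. Let* (12) *hold for $f=f_{\mathcal T}$, with $\tau_k(\sigma/\theta)^{|I|}\le\tau_*$ for all $k$ and all $I\in\mathcal T$. Suppose that the sequence visits the entrance of $B_I$, where $I\in\mathcal T$ and all extensions of $I$ in $\mathcal T$ have length at most $J$.*

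*Then it proceeds inside $B(z_I,2\theta^{|I|})$ to the core of the exit of $B_I$, through points where $\|\nabla f\|\ge c\sigma^J$. On the way it spends at least $c(\theta/\sigma)^J/\sup_k\tau_k$ distinct iterations for each extension of $I$ in $\mathcal T$ of length $J$.*

*Proof.* Let $j=|I|$. On $B(z_I,2\theta^j)$ minus the children $B_{I1},\dots,B_{IM}$, the function $f$ equals a constant plus $(\sigma\theta)^j\varphi((\xi-z_I)/\theta^j)$. After rescaling, (12) holds there for $\varphi$, with steps $\tau_k(\sigma/\theta)^j$ and the same $C_0$. Thus Lemma 6.1 applies to each leg.

If a child is not in $\mathcal T$, then $f$ is affine on its doubled ball, with gradient $-\sigma^{j+1}e_1$. For small $\tau_*$ the sequence passes from the core of its entrance to its exit. Children in $\mathcal T$ are crossed by induction on $J-|I|$.

After entering the entrance of the ball of a word of length $J$, the sequence travels at least $\theta^J/4$ through points where $\nabla f=-\sigma^Je_1$. Its steps there have length at most $2\tau_k\sigma^J$. The doubled balls of different words of length $J$ are disjoint, which gives the count. □

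### 6.2. Lower bounds

In both examples we take $G_i(x)=\frac12\|x\|^2$ and $H_i=G_i-F_i$, where $\nabla F_i$ is $1$-Lipschitz. Then $H_i$ is convex and, with $\mu_k=1+\lambda_k$,

$$\Phi^k(x^k+d)=F(x^k)+JF(x^k)d+\frac{\mu_k}2\|d\|^2e.\tag{14}$$

**Theorem 6.3.** *Let $n\ge2$, $m\ge1$, $r\ge2$, $T\ge0$ and $p<p_0$. There are a problem satisfying* (A$_r$), *with coercive objectives, and a point $x^0$ with the following property. Every run from $x^0$ with $t_k\le T$ for all $k$ stays in $B(0,2)$ and satisfies*

$$\limsup_{\varepsilon\to0}\varepsilon^pk(\varepsilon)=\infty.$$

*Proof.* Take $n'=n$, and choose $1<\nu<\min\{n,r\}$ and $\kappa>r$ with $1+\frac{\nu-1}{\kappa-1}>p$. Let $I_l$ be the word consisting of $l$ copies of the letter $M$, and put

$$\mathcal T=\{I_lI:\ l\ge0,\ |I|\le l^2\}.$$

Since $\kappa>r$, the series (13) converges in $\mathcal C^r$. Let $\chi$ be smooth, zero on $B(0,2)$, and equal to $\|x\|^2$ for large $\|x\|$. Put $F_i=\gamma(f_{\mathcal T}+\chi)$ for all $i$, with $\gamma>0$ small, and let $x^0=-\frac32e_1$.

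All components of (14) coincide, and their minimizer lies in $\Omega_k$. It is therefore the only possible $y^k$. So, as long as $x^k\in B(0,2)$,

$$x^{k+1}=x^k-\tau_k\nabla f_{\mathcal T}(x^k),\qquad\frac\gamma{1+b}\le\tau_k=\frac{\gamma(1+t_k)}{\mu_k}\le\gamma(1+T).$$

Since $\sigma\le\theta$, the step restriction of Lemma 6.2 holds for small $\gamma$.

Each word $I_lj$ with $j<M$ has only extensions of length at most $J=l+l^2$ in $\mathcal T$. By Lemmas 6.1 and 6.2, the run goes from the entrance of $B_{I_l}$ through these $M-1$ children to the entrance of $B_{I_{l+1}}$. This takes at least $cM^{l^2}(\theta/\sigma)^J$ iterations, and all iterates up to that time satisfy $\omega_k>c'\sigma^J$. For $\varepsilon_l=c'\sigma^J$ we obtain

$$\liminf_{l\to\infty}\frac{\log k(\varepsilon_l)}{\log(1/\varepsilon_l)}\ge\frac{\nu+\kappa-2}{\kappa-1}>p.\qquad\square$$

Suppose that $r\ge3$ and $r>n-1$, and take $p\in(p_1,p_0)$. Expansive runs on this same problem exist, are bounded, and obey Theorem 5.2. Thus doubling the boost without a cap gives a polynomial gain over the unboosted method and over every rule with $t_k\le T$.

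**Theorem 6.4.** *Let $n,m\ge2$, $r\ge\max\{3,n-1\}$ and $p<p_1$. There are a problem satisfying* (A$_r$) *and an expansive run in $B(0,2)$ with*

$$\limsup_{\varepsilon\to0}\varepsilon^pk(\varepsilon)=\infty.$$

*Proof.* It suffices to treat $m=2$, since objectives may be repeated. We take $F_2(x)=\frac12\|x\|^2$ and place valleys of $F_1$ on concentric spheres. The curvature of $F_2$ will stop the line search. Assume first that $n\ge3$.

*Step 1: the function $F_1$.* Take $n'=n-1$ and $1<\nu<\kappa<n-1$ with

$$1+\frac{\nu-\kappa/r}{r-1}>p.\tag{15}$$

This is possible because the left side tends to $p_1$ as $\nu,\kappa\to n-1$.

Let $f_J$ be the function (13) for the set of all words of length at most $J$, multiplied by a fixed compactly supported cutoff equal to $1$ on $B(0,3)$. Put

$$h_J=\theta^{(1-\kappa/r)J},\qquad A_J=J^{-2}h_J^r.$$

The functions $f_J$ are bounded in $C^1$, and $\|f_J\|_{\mathcal C^r}\le Ch_J^{-r}$.

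Fix a large $J_0$. Let $J(1)\le J(2)\le\cdots$ list each $J\ge J_0$ exactly $\lceil J^{-2}/h_J\rceil$ times. Put $R_1=2$ and $R_{l+1}=R_l-h_{J(l)}$, so that all $R_l>3/2$. Let $\pi$ be a stereographic projection of the unit sphere onto $\mathbb R^{n-1}$, and write

$$\xi_l(x)=(-1)^l\pi(x/\|x\|),\qquad s_l(x)=\frac{\|x\|-R_l}{h_{J(l)}}.$$

Choose a smooth $\chi$ supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$. Choose a smooth $\zeta$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[-\frac14,\infty)$. Define

$$F_1=\sum_lA_{J(l)}\big(\chi(s_l)f_{J(l)}(\xi_l)+5\zeta(s_l)\big).$$

The gradients of the terms have disjoint supports. By the product estimate in Hölder spaces, the terms with $J(l)=J$ have a sum of $\mathcal C^r$ norm at most $CA_Jh_J^{-r}=CJ^{-2}$. Thus $F_1\in\mathcal C^r$, and $\nabla F_1$ is $1$-Lipschitz for large $J_0$.

On the shell $|s_l|\le\frac18$, the function $F_1$ is a constant plus $A_{J(l)}f_{J(l)}(\xi_l)$. In particular, $\nabla F_1\perp\nabla F_2$ there.

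We use steps

$$d=-\big(w_1\nabla F_1(x)+w_2x\big)/\mu_k,\qquad w\succeq0,\quad w_1+w_2=1.$$

They minimize $\langle w,\Phi^k\rangle$, so they are admissible whenever (6) holds. Put $U=-\langle x,d\rangle/\|d\|$. For $t>0$, the test (5) for $F_2$ is equivalent to

$$t\|d\|\le2\big((1-\beta)U-\|d\|\big).\tag{16}$$

*Step 2: crossing a shell.* Suppose that $\|x\|=R_l$ and $\xi_l(x)$ lies in the entrance of $B_\emptyset$. We start the run at such a point for $l=1$. Write $J,h,A$ for $J(l),h_{J(l)},A_{J(l)}$.

Use the weights that attain $\omega(x)$, and any $t_k$ as in Definition 3.2. Orthogonality of the gradients gives $w_2=O(A^2)$ and $JF(x)d=-\mu_k\|d\|^2e$. So (6) holds, and (16) gives $t_k\le2\mu_k$.

Each step has length $O(A)$. It decreases $F_2$ by at most $C\|d\|^2$ and $F_1$ by at least $\frac a2\|d\|^2$. Since $F_1$ varies by $O(A)$ on the shell, the radius changes by $O(A)=o(h)$ in total. By induction the iterates remain in the shell.

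Because $\pi$ is conformal, the points $\xi_l(x^k)$ satisfy (12) for $f_J$ while they are in $B(0,2)$. Here $cA\le\tau_k\le CA$, and $C_0$ is independent of $l$. For $j\le J$,

$$A(\sigma/\theta)^j\le\max\{A,\theta^{(r-2)J}\},$$

so Lemma 6.2 applies when $J_0$ is large. The run reaches the core of the exit of $B_\emptyset$ after at least $cM^J(\theta/\sigma)^J/A$ iterations. All of them satisfy $\omega_k>c'A\sigma^J$.

*Step 3: passing to the next shell.* At this point $x$, we have $ch\le\|x\|^2-R_{l+1}^2\le Ch$. Define $U,\ell>0$ by

$$\ell=\tfrac32(1-\beta)U,\qquad\ell(2U-\ell)=\|x\|^2-R_{l+1}^2.$$

Both are of order $\sqrt h$. Choose the weights so that $-\langle x,d\rangle/\|d\|=U$. Then $w_2\|x\|\le w_1\|\nabla F_1(x)\|$, which gives (6) for $F_1$. Also $\|d\|=O(A)=o(U)$, which gives (6) for $F_2$.

Choose $t$ by $(1+t)\|d\|=\ell$. The new point has norm $R_{l+1}$. For large $J_0$ we have $t>1$, and (16) holds for $t$ but fails for $2t$.

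The coordinate $\xi_l$ moves by $O(\sqrt h)$, so it remains in the exit of $B_\emptyset$. Hence $\xi_{l+1}=-\xi_l$ lies in the entrance. Since $|f_{J(l)}|,|f_{J(l+1)}|\le2$ on these gates, the boost decreases $F_1$ by at least $5A-2A-2A=A$. The test (5) requires a decrease of only $O(A\sqrt h)$. So this iteration satisfies Definition 3.2, and Step 2 applies to the next shell.

*Step 4: counting.* Put $\varepsilon_J=c'A_J\sigma^J=c'J^{-2}\theta^{(r-1)J}$, which decreases with $J$. Adding the contributions of all shells with $J(l)=J$ gives

$$k(\varepsilon_J)\ge\frac{c\,(M\theta)^J}{J^2h_J\,\varepsilon_J}\ge cJ^{-2}\varepsilon_J^{-1}\theta^{-(\nu-\kappa/r)J}.$$

The conclusion follows from (15).

If $n=2$, take instead $h_J=2^{-J}$, let $f_J(\xi)$ be $-\xi$ times the cutoff, and use gates with $\delta=1/8$. Steps 1–3 apply without Lemma 6.2. Each shell now takes at least $c/A_J$ iterations, all with $\omega_k>c'A_J$. Thus $k(c'A_J)\ge c/(J^2h_JA_J)$, which gives the exponent $1+1/r=p_1$. □

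**Remark 6.5.** Theorem 6.3 applies to every run with $t_k\le T$, whereas Theorem 6.4 uses the freedom in the choice of $y^k$. We have not determined whether a particular rule for choosing $y^k$ can beat $p_1$. Nor have we determined whether the exponent $1+\frac{n-2}{r-1}$ is optimal for $m=1$.
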